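# Uncoupled Regression from a Bounded Number of Comparisons per Individual

Claude

*Autonomous unpublished manuscript*

## Abstract

In uncoupled regression from pairwise comparisons, a learner sees features, the marginal distribution of a sensitive target, and which member of each compared pair has the larger target. Xu, Honda, Niu and Sugiyama showed that consistent learning is impossible in general when each individual is compared once. We show that twice is enough. More generally, we determine the minimax excess risk for every cap $D$ on the number of comparisons per individual, over all comparison graphs chosen in advance. For $n$ individuals, a bounded target, and a hypothesis class of pseudo-dimension $d\le n^{1/3}$, it has order $1$ for $D=1$, order $\log\log n/\log n$ for $D=2$, and order $\sqrt{d/n}+1/(D\log n)$ for every $D\ge3$. For convex classes the three rates become $1$, $(\log\log n/\log n)^2$, and $n^{-1/2}+1/(D\log^2n)$. Nothing is assumed about the regression function or the noise.

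## 1 Introduction

Sensitive quantities such as income are often released only as a distribution, with no link to the people they describe. Learning to predict such a quantity from features is called *uncoupled regression* [8]. It requires either a structural assumption or additional data.

Xu et al. [22] proposed pairwise comparisons as the additional data, because a comparison reveals little about either person. Their methods are consistent when the target is uniformly distributed. For general targets they proved an impossibility theorem: two populations with different regression functions can produce identically distributed data.

A naive remedy is to compare everyone with everyone else. This sorts the sample and essentially discloses every target. The question raised by [22] is therefore how well one can learn when *each individual takes part in only a few comparisons*. Approximate sorting suggests a pessimistic answer. With $Dn$ comparisons chosen in advance, $\Omega(n/D)$ individuals are placed on the wrong side of the median [6], so one might expect a permanent bias for every fixed $D$.

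We show that no such bias is necessary once $D\ge2$, and we find the optimal excess risk for all $D$.

| Comparisons per individual | General class | Convex class |
|---|---|---|
| $D=1$ (the setting of [22]) | $1$ | $1$ |
| $D=2$ | $\dfrac{\log\log n}{\log n}$ | $\left(\dfrac{\log\log n}{\log n}\right)^2$ |
| $D\ge3$ | $\sqrt{\dfrac dn}+\dfrac1{D\log n}$ | $\dfrac1{\sqrt n}+\dfrac1{D\log^2n}$ |

The upper and lower bounds match up to universal constants, and $D$ may grow with $n$ at any speed. Consistency comes from large connected components. Every connected graph of bounded degree permits it, while complete rankings of disjoint groups of bounded size do not.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 treat general and convex classes, and Section 6 concludes. All proofs are in Appendix B.

## 2 Related Work

Much work on uncoupled regression assumes a monotone regression function [4, 8, 10, 16]. With known additive noise, Rigollet and Weed [16] obtained the minimax rate $\log\log n/\log n$ by deconvolution. Other work uses side information. Comparisons reduce the number of labels needed in nonparametric regression [23], and they determine the regression function up to a constant under a specified noise model [25]. Chen et al. [9] build pseudo-labels from a graph of candidate feature–label matches. The closest work is [22]. We know of no earlier distribution-free consistency result with boundedly many comparisons per individual.

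The largest number of comparisons involving one item is called *fragile complexity* by Afshani et al. [1], who mention privacy as a motivation. Braverman et al. [6] studied one-round partitioning with a total budget, and asked about designs that give all items equal attention. Both papers aim to locate individual items. We estimate averages, which can be much more accurate.

Several tools are borrowed. Polynomial approximation and moment matching are standard in functional estimation [7, 15]. Narrowing a set of candidates around a quantile is classical in selection [11]. Choosing a hypothesis from estimated risk differences appears in [3]. The existence of pairs like those in Lemma 2 is known in the language of iterated integrals, from dynamical decoupling [19, 24] and from Schell's lower bound for signature inversion [17]. Our construction uses the band-limiting principle of quantization theory [21].

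## 3 Problem Settings

### 3.1 Uncoupled Regression Problem

Let $(X_i,Y_i)$, $i\in[n]$, be independent copies of $(X,Y)\in\mathcal X\times[0,1]$. The distribution function $F$ of $Y$ is continuous and known, and $Q$ denotes its quantile function. Appendix A treats an estimated $F$.

Let $\mathcal H$ be a class of functions $\mathcal X\to[0,1]$ with pseudo-dimension at most $d$, satisfying the usual measurability conditions. We write
$$R(h)=\mathbb E(h(X)-Y)^2,\qquad \mathcal E(h)=R(h)-R(h^*),$$
where $h^*$ is a minimizer of $R$ over $\mathcal H$, assumed to exist.

### 3.2 Comparison Designs

A *design of degree $D$* is a possibly random graph $G$ on $[n]$, independent of the sample, with maximum degree at most $D$. The learner observes $G$, all features, and $\mathbf 1\{Y_i>Y_j\}$ for each edge $ij$. The data of [22] correspond to $D=1$.

The degree limits what the comparisons disclose. Even if all other targets are revealed, the comparisons of individual $i$ only place $F(Y_i)$ in one of at most $D+1$ intervals.

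Define
$$\mathfrak M(n,D,d)=\sup_{\mathcal X,\mathcal H,P_X,P_Y}\ \inf_{G,\ \hat h\in\mathcal H}\ \sup_{P}\ \mathbb E\,\mathcal E(\hat h),$$
where $P$ ranges over the joint distributions with marginals $P_X,P_Y$. Lower bounds thus hold even with unlimited unlabeled data. Our methods do not use $P_X$. Define $\mathfrak M_{\rm cvx}$ in the same way, with $\mathcal H$ convex and $\hat h$ allowed to be any function. Finally, put
$$\lambda_D(n)=\begin{cases}1&D=1,\\ \log n/\log\log n&D=2,\\ \log n&D\ge3.\end{cases}$$

Throughout, $1\le d\le n^{1/3}$ and $n$ exceeds a universal constant. The constants $C$, and those implicit in $\asymp$, $\lesssim$ and $O(\cdot)$, are universal.

## 4 Empirical Risk Minimization by Pseudo-Labels

Let $R_n$ be the unobserved empirical risk, and identify $h$ with the vector $(h(X_i))_i$. Then
$$n\big(R_n(h)-R_n(h')\big)=\|h\|_2^2-\|h'\|_2^2-2\langle h-h',\mathbf Y\rangle,\tag{1}$$
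where $\mathbf Y=(Y_i)_i$. As in [22], only the last term needs to be estimated.

Write $U=F(Y)$. An individual beats a random partner with probability $U$, which is the identity used in [22]. The same individual heads a descending chain of $\ell$ further individuals with probability $U^\ell/\ell!$. A path therefore gives access to all powers of $U$, at a factorial cost in variance. Branching makes the cost exponential, and this separates $D=2$ from $D=3$.

To state this precisely, take a tree on nodes $0,\dots,L$ with root $0$, numbered so that parents precede children. Let $s_\ell(i)$ count the descendants of $i$, including $i$, among the nodes $0,\dots,\ell$. Put $\kappa_\ell=\prod_{i=1}^\ell s_\ell(i)^{-1}$. When individuals are placed on the nodes, let $\chi_\ell$ indicate that each of the nodes $1,\dots,\ell$ has a smaller target than its parent.

**Lemma 1.** *Identify $m>L$ individuals with their ranks $1,\dots,m$. Let $W\in[0,w]^m$ and $v_j=m^{-1}\sum_{i\le j}W_i$. Place a uniform sample $I_0,\dots,I_L$, drawn without replacement, on the nodes. Then for $\ell\le L$,*
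$$\left|\frac1{\kappa_\ell}\mathbb E\Big[\chi_\ell\prod_{i=1}^\ell W_{I_i}\,\Big|\,I_0=j\Big]-v_j^\ell\right|\le\frac{w^\ell\ell^2}m.$$
*Every tree has $\kappa_\ell\ge1/\ell!$. The binary tree in which $i$ has parent $\lfloor(i-1)/2\rfloor$ has $\kappa_\ell\ge4^{-\ell-1}$.*

With $W\equiv1$, the lemma lets us estimate polynomials of degree $L\asymp\lambda_D(n)$ in the rank. The function $Q$ is a mixture of steps, and such polynomials approximate a step with $L^1$ error $O(1/L)$.

When $D$ is large, we use the extra comparisons to narrow the sample to $O(n/D)$ individuals near each step. Narrowing makes mistakes, but their expected effect is a known function of the rank, which the trees can also estimate. The result is a vector of pseudo-labels, to which we apply least squares.

**Theorem 1.** *For every $D\ge1$,*
$$\mathfrak M(n,D,d)\asymp\sqrt{\frac dn}+\frac1{D\lambda_D(n)}.$$

In particular, the supervised rate $\sqrt{d/n}$ is attainable if and only if $D\gtrsim\sqrt{n/d}/\log n$.

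The second term is already necessary for a binary feature and a target density with values in $[2/3,2]$. In that example it also bounds from below the error of every estimator of either group's mean target. The lower bound starts from two populations that no small ranking can distinguish.

**Lemma 2.** *Let $k\ge2$ be an integer and $\rho(z)=(1-\cos z)/(\pi z^2)$. For $\sigma=\pm1$, let $(S,Z)\in\{\pm1\}\times\mathbb R$ have density*
$$\tfrac12\rho(z)\,(1+\sigma s\sin kz).$$
*For any $j\le k$ independent copies, the joint law of $S_1,\dots,S_j$ and the ordering of $Z_1,\dots,Z_j$ does not depend on $\sigma$.*

We repeat this construction in $O(D)$ consecutive ranges of the target. The edges that stay within one range then form components of size $O(\log n)$, whatever the design.

The same tools apply when the graph is given to the learner, for example by a network of acquaintances.

**Theorem 2.**

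*(a) On every fixed connected graph with maximum degree at most $n^{1/3}$, some learner satisfies $\mathbb E\,\mathcal E(\hat h)\le C\log\log n/\log n$ for all joint distributions.*

*(b) For every $k\ge2$ there are two joint distributions with equal marginals whose regression functions differ by $1/(30\pi k)$ everywhere, and which produce identically distributed data on every graph whose components have at most $k$ vertices.*

Part (b) extends the impossibility theorem of [22] from pairs to groups of any fixed size.

## 5 Empirical Risk Minimization by Rank Reweighting

For a convex class, the risk grows quadratically away from its minimizer. To exploit this, the error in estimating (1) must shrink when $h$ and $h'$ are close. Applying Cauchy–Schwarz to a polynomial approximation gives only an error proportional to $\|h-h'\|_2/\sqrt L$, because a step is poorly approximated in $L^2$.

We obtain an error proportional to $\|h-h'\|_2/L$ by changing the scale on which ranks are measured. For each level set $A$ of $h-h'$, we choose $W$ in Lemma 1 so that $A$ carries at least half of the total weight. Polynomials in the reweighted rank then resolve $A$ accurately even when it is rare. This needs no new comparisons.

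**Theorem 3.** *For every $D\ge1$,*
$$\mathfrak M_{\rm cvx}(n,D,d)\asymp\frac1{\sqrt n}+\frac1{D\lambda_D(n)^2}.$$
*The upper bound uses the same design as Theorem 1 and outputs a member of $\mathcal H$. The lower bound holds for all learners, even when $\mathcal H$ is a line segment containing the regression function.*

With labels, convex classes can be learned at rate $O(d\log n/n)$. Theorem 3 shows that comparisons and the marginal distribution cannot reach that rate, even with a complete ranking.

## 6 Conclusions

We determined how the accuracy of uncoupled regression depends on the number of comparisons per individual. One comparison leaves a permanent bias, two remove it, and three improve the rate. Beyond three, the error term that depends on $D$ decreases as $1/D$.

The results concern worst-case rates. We have not optimized constants or running times, and we report no experiments. The lower bounds cover designs chosen before the data are seen, and the optimal rates for adaptive designs remain open.

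## A Estimating the Target Distribution

The methods of Theorems 1 and 3 use $F$ only through the numbers $Q(j/n)$. Their analysis uses these numbers only through their monotonicity and the quantity
$$\omega=\frac1n\sum_{j=1}^n|Y_{(j)}-Q(j/n)|,$$
where $Y_{(j)}$ are the order statistics. The $L^1$ distance between two quantile functions equals that between the corresponding distribution functions. With $F_n$ the empirical distribution function, this gives
$$\mathbb E\,\omega\le\mathbb E\int_0^1|F_n-F|+\frac1n\le\frac1{2\sqrt n}+\frac1n.\tag{2}$$
If $Q$ is replaced by the empirical quantile function of $n_Y$ anonymous targets, the triangle inequality adds $O(n_Y^{-1/2})$ to (2) and to both upper bounds.

## B Proofs

### B.1 Standard Facts

**(F1) Sampling.** Cut a uniform sample without replacement into $N$ blocks of length $k$. Let $\Sigma$ be a sum of $N$ terms, each a function of one block and bounded in absolute value by $a$. Then
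$$\Pr(|\Sigma-\mathbb E\Sigma|\ge t)\le2\exp\big(-t^2/(32a^2Nk)\big).$$
Indeed, two possible values of the next entry can be coupled by a transposition, which changes at most two blocks. The Doob martingale has increments at most $4a$, and Azuma's inequality applies.

**(F2) Coefficients.** If $p$ has degree at most $r$ and $|p|\le1$ on $[0,1]$, its coefficients have absolute sum at most $3\cdot6^r$. To see this, expand $p$ in the Chebyshev polynomials $T_j(2u-1)$. The expansion coefficients have absolute value at most $2$, and the coefficients of $T_j(2u-1)$ have absolute sum $T_j(3)\le6^j$.

**(F3) Steps.** For every integer $r\ge1$ and $z\in[0,1]$, there is a polynomial $p_{r,z}:[0,1]\to[0,1]$ of degree at most $r$ with
$$|p_{r,z}(u)-\mathbf 1\{u>z\}|\le C(1+r|u-z|)^{-9}.$$
Take the largest odd $a$ with $10a-9\le r$, so that $a\ge r/20$. Let $\mathcal K(x)=(T_a(x)/x)^{10}$ and $p_{r,z}(u)=\int_{-1}^{u-z}\mathcal K\big/\int_{-1}^1\mathcal K$. Since $|T_a(x)|=|\sin(a\arcsin x)|$, we have $\mathcal K(x)\le x^{-10}$ on $[-1,1]$ and $\mathcal K(x)\ge(2a/\pi)^{10}$ for $|x|\le1/a$. The bound follows.

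**(F4) Pseudo-dimension.** Given the features, there is a set $\mathcal N\subset\mathcal H$ with $\log|\mathcal N|\le Cd\log n$ that approximates every $h\in\mathcal H$ within $1/n$ at all sample points [2, Theorem 12.2]. Also, $\mathbb E\sup_{\mathcal H}|R-R_n|\le C\sqrt{d/n}$ [20, Theorems 2.6.7 and 2.14.1]. If $\mathcal H$ is convex, the standard fast-rate bound [14; 5, Theorem 3.3] gives
$$\mathbb E\sup_{h\in\mathcal H}\big\{\mathcal E(h)-2(R_n(h)-R_n(h^*))\big\}\le Cd\log n/n.$$

### B.2 Proof of Lemma 1

Condition on $I_0=j$ and on the set $\{I_1,\dots,I_\ell\}$. If some member of this set exceeds $j$, then $\chi_\ell=0$. Otherwise $\chi_\ell=1$ with probability $\kappa_\ell$, by the hook formula for forests [13]. At least one of the $\ell!$ arrangements works, so $\kappa_\ell\ge1/\ell!$.

The normalized expectation in the lemma is therefore the conditional mean of $\prod_{i=1}^\ell W_{I_i}\mathbf 1\{I_i\le j\}$, a variable with values in $[0,w^\ell]$. For independent uniform $I_1,\dots,I_\ell$, this mean would be $v_j^\ell$. The actual law is obtained by conditioning on $j,I_1,\dots,I_\ell$ being distinct, which fails with probability at most $\binom{\ell+1}2/m\le\ell^2/m$. This proves the inequality.

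In the binary tree on $0,\dots,\ell$, at most $(\ell+1)/2^h$ nodes have height at least $h$, and a node of height $h$ has $s_\ell(i)<2^{h+1}$. Thus $\sum_i\log_2s_\ell(i)\le\sum_{h\ge0}(\ell+1)2^{-h}=2(\ell+1)$. ∎

### B.3 The Design

The upper bounds are trivial for $D=1$, so let $D\ge2$ and put $\varepsilon=1/100$.

- For $D=2$, use a path rooted at one end, and take the largest $L$ with $6^{L+1}L!\le n^\varepsilon$.
- For $D\ge3$, use the binary tree, and take the largest $L$ with $6^{L+1}\le n^\varepsilon$.

In both cases $L\asymp\lambda_D(n)$, and $\kappa_\ell^{-1}\le n^\varepsilon$ for $\ell\le L$. Set
$$b=\max\{1,\lfloor\min(D,\sqrt n)/250\rfloor\},\qquad m_*=n/b.$$
Then $m_*\ge\sqrt n$ and $1/b\lesssim1/D+1/\sqrt n$.

The design is a union of layers. Each layer is a fixed graph on $n$ slots, to which the individuals are assigned by an independent uniform bijection.

**Tree layer.** Take $\lfloor m_*/(2L+2)\rfloor$ disjoint copies of the tree. Replace each node by a *bag* of $b$ slots, and join adjacent bags completely. The remaining slots are isolated.

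**Clique layers.** Put $m_0=n$. While $m_t>2m_*$, define
$$x_t=\frac{m_t}{m_*},\qquad k_t=4\lceil\sqrt{x_t}\,\rceil,\qquad q_t=\Big\lceil\frac{m_t}{2k_t}\Big\rceil,\qquad m_{t+1}=m_t-\frac{q_tk_t}2.$$
Since $k_t\le8\sqrt{x_t}\le m_t/2$, we have $m_t/2\le m_{t+1}\le3m_t/4$. The recursion stops at some $t_*=O(\log n)$, with $m_*\le m_{t_*}\le2m_*$. For each $t<t_*$, layer $t$ partitions the $n$ slots into $\lfloor m_t/(2k_t)\rfloor$ cliques whose sizes differ by at most one.

If $b=1$, there are no clique layers, and the degree is at most $2$ for paths and $3$ for binary trees. Otherwise layer $t$ has degree at most $4k_tn/m_t\le32b/\sqrt{x_t}$. The total degree is then at most
$$3b+\frac{32b}{1-\sqrt{3/4}}\le250b\le D.$$

In B.4 and B.5 the sample is fixed, and all probabilities refer to the bijections.

### B.4 Estimation from the Tree Layer

Fix a known set $B$ of $m\ge m_*$ individuals. In the analysis, we index its members by their ranks within $B$.

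Call a copy of the tree *complete* if each of its bags contains a member of $B$. In such a copy, represent node $i$ by the member $I_i$ of $B$ that occupies the earliest slot in its bag. Let $N$ be the number of complete copies. For $p(u)=\sum_{\ell\le L}a_\ell u^\ell$, define
$$\hat M_B(g,W,p)=\frac1N\sum_{\text{complete copies}}g_{I_0}\sum_{\ell}\frac{a_\ell}{\kappa_\ell}\,\chi_\ell\prod_{i=1}^\ell W_{I_i},$$
with value $0$ if $N=0$. This statistic is computable from $g$, $W$ and the comparisons.

**Lemma 3.** *Fix at most $\exp(n^{3/8})$ pairs $(g,W)$, where $g\in[-1,1]^B$ and $W\ge0$ has average $1$ on $B$. With probability at least $1-n^{-3}$,*
$$\Big|\hat M_B(g,W,p)-\frac1m\sum_{j=1}^mg_j\,p(v_j)\Big|\le n^{-\varepsilon}$$
*for all these pairs and all polynomials $p$ with $|p|\le1$ on $[0,1]$ whose degree $r$ satisfies $r\le L$ and $\|W\|_\infty^r\le6^L$.*

*Proof.* Reveal the bags in turn, stopping within each bag at its first member of $B$. At most $m/2$ members of $B$ are ever revealed. Each newly examined slot therefore contains one with conditional probability at least $m/(2n)\ge1/(2b)$. Each bag succeeds with conditional probability at least $1-e^{-1/2}>1/3$.

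It follows that $N$ dominates a binomial variable with $\lfloor m_*/(2L+2)\rfloor$ trials and success probability $3^{-L-1}$. Its mean is at least $2n^{0.49}$, so $N\ge n^{0.49}$ except with probability $\exp(-n^{0.49}/4)$.

Condition on the set of slots occupied by $B$. The representatives in the complete copies are then a uniform sample without replacement from $B$. For a monomial $u^\ell$ with $\ell\le r$, the summands are bounded by $n^{2\varepsilon}$. By Lemma 1, the bias is at most $n^\varepsilon L^2/m\le n^{-3\varepsilon}$. By (F1), a deviation of $n^{-3\varepsilon}$ from the mean has probability at most $2\exp(-n^{0.39}/(32(L+1)))$.

A union bound makes all monomial errors at most $2n^{-3\varepsilon}$. By (F2), the error for $p$ is at most $6n^{-2\varepsilon}\le n^{-\varepsilon}$. ∎

Let $f_{B,\tau}\in\{0,1\}^n$ indicate the members of $B$ whose rank in $B$ exceeds $\tau$. From now on, fix a set $\mathcal G\subset[-1,1]^n$ that contains the all-ones vector $\mathbf 1$ and satisfies $\log|\mathcal G|\le n^{0.35}$.

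**Lemma 4.** *There are estimators $\Lambda^1_{B,\tau}(g)$ and $\Lambda^2_{B,\tau}(g)$, the first linear in $g$, such that with probability at least $1-n^{-3}$, for all $g\in\mathcal G$ and $\tau\in\{0,\dots,m\}$,*
$$|\Lambda^1_{B,\tau}(g)-\langle g,f_{B,\tau}\rangle|\le\frac{Cm}L,\qquad|\Lambda^2_{B,\tau}(g)-\langle g,f_{B,\tau}\rangle|\le\frac{C\sqrt m\,\|g\|_2}L.$$

*Proof.* Consider the nonempty sets $A=B\cap\{\pm g>y\}$ with $g\in\mathcal G$ and $y\in[0,1]$. For each one, put
$$\alpha=|A|/m,\qquad W^A=\tfrac12(\mathbf 1+\mathbf 1_A/\alpha).$$
We work on the event of Lemma 3 for the $O(n|\mathcal G|)$ pairs $(g,\mathbf 1)$ and $(\mathbf 1,W^A)$.

Set $\Lambda^1_{B,\tau}(g)=m\hat M_B(g,\mathbf 1,p_{L,\tau/m})$. By (F3), its error is at most
$$mn^{-\varepsilon}+C\sum_j(1+L|j-\tau|/m)^{-9}\le Cm/L.$$

For the second estimator, we first show that each count $\langle\mathbf 1_A,f_{B,\tau}\rangle$ can be estimated within
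$$Cm\alpha^{3/4}/L.\tag{3}$$
If $\alpha<L^{-4}$, the estimate $0$ suffices. Otherwise take $W=W^A$ and $r=\lfloor L/\log(e/\alpha)\rfloor\ge1$, so that $\|W\|_\infty^r\le\alpha^{-r}\le e^L$. The points $0=v_0<\dots<v_m=1$ have gaps in $[1/(2m),1/(\alpha m)]$, and
$$\langle\mathbf 1_A,f_{B,\tau}\rangle=\alpha m\,(1+\tau/m-2v_\tau).\tag{4}$$
It remains to estimate $v_\tau$. Define
$$\Psi(z)=\frac1m\#\{j\in[m]:v_j>z\},\qquad\hat\Psi(z)=\hat M_B(\mathbf 1,W,p_{r,z}).$$
The value $\Psi(v_\tau)=1-\tau/m$ is known.

Let $\delta=C_1\alpha^{-1/9}/r$ with $C_1$ a large constant. By (F3) and the lower bound on the gaps,
$$\frac1m\sum_{j:\,|v_j-z|\ge\delta}|p_{r,z}(v_j)-\mathbf 1\{v_j>z\}|\le C\delta(r\delta)^{-9}\le\frac{\alpha\delta}4.$$
Since $\alpha\delta\ge L^{-5}$, both $n^{-\varepsilon}$ and $1/m$ are at most $\alpha\delta/4$. Hence, for all $z\in[0,1]$,
$$\Psi(z+\delta)-\alpha\delta/2\le\hat\Psi(z)\le\Psi(z-\delta)+\alpha\delta/2.$$

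By the upper bound on the gaps, $\Psi$ decreases by at least $\alpha\delta-1/m\ge3\alpha\delta/4$ across any subinterval of $[0,1]$ of length $\delta$. So $\hat\Psi(z)<1-\tau/m$ when $z\ge v_\tau+2\delta$, and $\hat\Psi(z)>1-\tau/m$ when $z\le v_\tau-2\delta$. The estimate
$$\hat v=\sup\big(\{0\}\cup\{z\in[0,1]:\hat\Psi(z)\ge1-\tau/m\}\big)$$
therefore satisfies
$$|\hat v-v_\tau|\le2\delta\le C\alpha^{-1/9}\log(e/\alpha)/L\le C\alpha^{-1/4}/L.$$
Substituting $\hat v$ in (4) proves (3).

Finally, write $g=\int_0^1(\mathbf 1\{g>y\}-\mathbf 1\{-g>y\})\,dy$, and define $\Lambda^2_{B,\tau}(g)$ by integrating the estimated counts in the same way. With $\gamma=\|g\|_2/\sqrt m$, the sets at level $y$ have $\alpha\le\min(1,\gamma^2/y^2)$. Since $\int_0^\infty\min(1,\gamma^2/y^2)^{3/4}dy=3\gamma$, the total error is at most $Cm\gamma/L$. ∎

### B.5 Narrowing with the Clique Layers

**Lemma 5.** *There are estimators $\Lambda^1_\tau(g)$ and $\Lambda^2_\tau(g)$, the first linear in $g$, such that with probability at least $1-1/n$, for all $g\in\mathcal G$ and $\tau\in\{0,\dots,n-1\}$,*
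$$|\Lambda^1_\tau(g)-\langle g,f_{[n],\tau}\rangle|\le\frac{Cm_*}L,\qquad|\Lambda^2_\tau(g)-\langle g,f_{[n],\tau}\rangle|\le\frac{C\sqrt{m_*}\,\|g\|_2}L+\frac{Cm_*}{L^2}.$$

*Proof.* Fix $\tau$. We construct observable sets $B_t$ of size $m_t$ and deterministic thresholds $\tau_t\in\{0,\dots,m_t\}$, starting from $B_0=[n]$ and $\tau_0=\tau$. Write $f_t=f_{B_t,\tau_t}$.

*One step.* Abbreviate $m=m_t$, $k=k_t$ and $\theta=\tau_t/m$. In each clique of layer $t$, cut the members of $B_t$, in slot order, into groups of size $k$. Fewer than $m/2$ members are left over in total, so there are at least $q_t$ groups. Use the first $q_t$. This rule depends only on which slots $B_t$ occupies. Given the earlier layers, the groups therefore form a uniform sample without replacement from $B_t$.

The order within each group is observed. Put
$$a=\min\{k/2,\ \max\{0,\lfloor\theta k\rfloor-k/4\}\}.$$
From each group, move the lowest $a$ members to a set $B_t^-$ and the highest $k/2-a$ to a set $B_t^+$. All other members of $B_t$ form $B_{t+1}$, which has size $m_{t+1}$. With coordinatewise products,
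$$f_t=\mathbf 1_{B_t^+}+e_t+f_t\mathbf 1_{B_{t+1}},\qquad\text{where }e_t=f_t\mathbf 1_{B_t^-}-(\mathbf 1-f_t)\mathbf 1_{B_t^+}.\tag{5}$$
The vector $e_t$ records the mistakes. Let $\mu_t$ be its expectation given the earlier layers.

*The expected mistakes.* Suppose the member of rank $j$ lies in a group. Its number of smaller group members is hypergeometric, with $k-1$ draws and success proportion $(j-1)/(m-1)$.

- If $j>\tau_t$, this number has mean at least $\theta k-1$, and a mistake requires it to be at most $\theta k-k/4-1$.
- If $j\le\tau_t$, it has mean at most $\theta k$, and a mistake requires it to be at least $\theta k+k/4-1$.

Hoeffding's inequality for sampling without replacement [12] bounds either probability by
$$\eta_t=e^{1-k_t/8}.$$
As a function of the rank in $B_t$, the vector $\mu_t$ is determined by $(m_t,k_t,\tau_t)$. It is monotone on each side of $\tau_t$, because the hypergeometric variable is stochastically increasing in $j$. Taking successive differences, we get
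$$\mu_t=\sum_{\nu=0}^{m_t-1}a_{t,\nu}f_{B_t,\nu}\qquad\text{with known coefficients and}\qquad\sum_\nu|a_{t,\nu}|\le4\eta_t.$$
The $x_t\ge1$ decrease geometrically and $\eta_t\le e^{1-\sqrt{x_t}/2}$. Hence
$$\sum_t\eta_tm_t\le Cm_*,\qquad\sum_t\eta_t\sqrt{m_t}\le C\sqrt{m_*}.\tag{6}$$

*The next threshold.* The vector $f_t\mathbf 1_{B_{t+1}}$ indicates the highest $N_t$ members of $B_{t+1}$. By (5),
$$N_t=m_t-\tau_t-q_t(k/2-a)-\langle\mathbf 1,e_t\rangle.$$
Let $\tau_{t+1}$ be an integer nearest to $m_{t+1}-\mathbb EN_t$. Then
$$\|f_t\mathbf 1_{B_{t+1}}-f_{t+1}\|_1\le1+|\langle\mathbf 1,e_t-\mu_t\rangle|.\tag{7}$$

*Fluctuations.* We claim that with probability at least $1-n^{-3}$,
$$\max_{g\in\mathcal G}|\langle g,e_t-\mu_t\rangle|\le Cm_*n^{-1/16}\log^2n.\tag{8}$$
If $k_t>50\log n$, then $n\eta_t\le n^{-3}$. In this case $\|\mu_t\|_1\le1$, and $e_t=0$ with the required probability.

Otherwise apply (F1) to the $q_t$ groups, each of which contributes at most $k_t$ in absolute value. With a union bound over $\mathcal G$, it bounds the left side of (8) by $8k_t\sqrt{m_tn^{3/8}}$. This implies (8), since $m_t\le k_t^2m_*$ and $m_*\ge\sqrt n$.

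*The estimators.* For $i=1,2$, define
$$\Lambda^i_\tau(g)=\sum_{t<t_*}\Big(\langle g,\mathbf 1_{B_t^+}\rangle+\sum_\nu a_{t,\nu}\Lambda^i_{B_t,\nu}(g)\Big)+\Lambda^i_{B_{t_*},\tau_{t_*}}(g).$$
Suppose first that each estimator on the right is replaced by the quantity it estimates. By (5), (7) and (8), the result differs from $\langle g,f_0\rangle$ by at most $Cm_*n^{-1/16}\log^3n\le Cm_*/L^2$.

The sets $B_t$ are independent of the tree layer, so Lemma 4 applies to each of them. By (6) and $m_{t_*}\le2m_*$, the estimation errors sum to at most $Cm_*/L$ for $i=1$, and to at most $C\sqrt{m_*}\|g\|_2/L$ for $i=2$. A union bound over the $O(n\log n)$ pairs $(\tau,t)$ completes the proof. ∎

### B.6 Upper Bounds in Theorems 1 and 3

Take $\mathcal N$ from (F4), and let $\mathcal G=\{h-h':h,h'\in\mathcal N\}\cup\{\mathbf 1\}$. Since $d\le n^{1/3}$, we have $\log|\mathcal G|\le n^{0.35}$.

Put $c_0=Q(1/n)$ and $c_\tau=Q((\tau+1)/n)-Q(\tau/n)$ for $1\le\tau<n$. These weights are nonnegative and sum to at most $1$. The vector $\sum_\tau c_\tau f_{[n],\tau}$ assigns the value $Q(j/n)$ to the individual of rank $j$.

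Define $\Lambda^i=\sum_\tau c_\tau\Lambda^i_\tau$ and $\|g\|_n=\|g\|_2/\sqrt n$. On the event of Lemma 5, for all $g\in\mathcal G$,
$$\frac{|\Lambda^1(g)-\langle g,\mathbf Y\rangle|}n\le\frac C{bL}+\omega,\qquad\frac{|\Lambda^2(g)-\langle g,\mathbf Y\rangle|}n\le\frac{C\|g\|_n}{L\sqrt b}+\frac C{bL^2}+\omega.\tag{9}$$
The complementary event contributes at most $1/n$ to the expected excess risk.

**Theorem 1.** By linearity, $\Lambda^1(g)=\langle g,\hat{\mathbf Y}\rangle$ for a vector $\hat{\mathbf Y}$ of pseudo-labels. Let $\hat h$ minimize $\|h-\hat{\mathbf Y}\|_2^2$ over $\mathcal N$. By (1) and (9),
$$R_n(\hat h)-\inf_{\mathcal H}R_n\le C/(bL)+2\omega+2/n.$$
Now (2) and (F4) give $\mathbb E\,\mathcal E(\hat h)\lesssim\sqrt{d/n}+1/(D\lambda_D(n))$.

**Theorem 3.** Define
$$\Gamma(h,h')=\|h\|_n^2-\|h'\|_n^2-\tfrac2n\Lambda^2(h-h'),\qquad\hat h\in\arg\min_{h\in\mathcal N}\max_{h'\in\mathcal N}\Gamma(h,h').$$
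Let $\Delta(h)=R_n(h)-\inf_{\mathcal H}R_n$. Let $\bar h$ be the projection of $\mathbf Y$ onto the closure of $\mathcal H$ in $\mathbb R^n$. Convexity gives $\|h-\bar h\|_n^2\le\Delta(h)$, and hence $\|h-h'\|_n\le\sqrt{\Delta(h)}+\sqrt{\Delta(h')}$. By (1), (9) and the arithmetic–geometric mean inequality,
$$|\Gamma(h,h')-\Delta(h)+\Delta(h')|\le\tfrac12\big(\Delta(h)+\Delta(h')\big)+\zeta,\qquad\zeta=\frac C{bL^2}+2\omega.$$
Choose $h_0\in\mathcal N$ with $\Delta(h_0)\le2/n$. Then
$$\tfrac12\Delta(\hat h)-\tfrac32\Delta(h_0)-\zeta\le\Gamma(\hat h,h_0)\le\max_{h'\in\mathcal N}\Gamma(h_0,h')\le\tfrac32\Delta(h_0)+\zeta.$$
Thus $\Delta(\hat h)\le12/n+4\zeta$. Combining (2), the last part of (F4), and $d\log n/n\lesssim n^{-1/2}$, we obtain $\mathbb E\,\mathcal E(\hat h)\lesssim n^{-1/2}+1/(D\lambda_D(n)^2)$. ∎

### B.7 Proof of Lemma 2

The function $\rho$ is an even probability density with Fourier transform $(1-|\xi|)_+$. Put $z_1=0$. The joint density of the signs and the differences $Z_2-Z_1,\dots,Z_j-Z_1$ is
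$$2^{-j}\int_{\mathbb R}\prod_{i=1}^j\rho(z_i+t)\prod_{i=1}^j\big(1+\sigma s_i\sin k(z_i+t)\big)\,dt.$$
Expand the second product. The terms that depend on $\sigma$ contain an odd number of sines. They are therefore linear combinations of functions $e^{\mathrm iakt}$ with $a$ odd.

The first product is integrable in $t$. Its Fourier transform is continuous and supported in $[-j,j]$, so it vanishes at every frequency $ak$ with $|ak|\ge k\ge j$. All terms depending on $\sigma$ thus integrate to zero. The differences determine the ordering, which proves the lemma. ∎

### B.8 Lower Bounds in Theorems 1 and 3

Take $(S,Z)$ from Lemma 2 and an independent uniform $J\in\{0,\dots,K-1\}$, with $K$ odd. Put
$$V=\int_{-\infty}^Z\rho,\qquad U=(J+V)/K.$$
For both values of $\sigma$, the variable $U$ is uniform on $[0,1]$ and the pair $(J,S)$ is uniform on its range.

**Lemma 6.** *One can choose $K\asymp D$ and $k\asymp\lambda_D(n)$ with the following property. For every design of degree $D$, the two laws of the data consisting of $G$, all $(J_i,S_i)$, and the comparisons of the $U_i$ along $G$ are at total variation distance at most $1/2$.*

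*Proof.* For $D=1$, take $K=1$ and $k=2$ and apply Lemma 2.

For $D\ge2$, take $K=8D+1$ and $\ell=\lceil\log_2(4n)\rceil$. Delete every edge whose endpoints have different values of $J$, since these values determine its outcome. Call the components of the remaining graph *clusters*. Given $G$ and the $J_i$, whose joint law does not depend on $\sigma$, the data from different clusters are independent.

There are at most $4^\ell$ rooted plane trees with $\ell$ edges, and each has at most $nD^\ell$ embeddings in $G$. An embedded tree survives the deletion with probability $K^{-\ell}$. The probability that some cluster has more than $\ell$ vertices is therefore at most $n(4D/K)^\ell\le1/4$. For $D\ge3$, take $k=\ell$ and apply Lemma 2 to each cluster.

For $D=2$, consider a cluster with at most $\ell$ vertices. It is a path or a cycle, which we orient consistently. Write the indicator of each descent as one minus the indicator of an ascent. The probability of any outcome then becomes a signed sum of at most $2^\ell$ terms of the form
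$$\Pr(\text{the signs take given values, and every edge in }E\text{ is an ascent}).$$
If $E$ is a whole cycle, the term is zero. Otherwise $E$ splits the cluster into runs, and the term factors over them. If every run has at most $k$ vertices, the term does not depend on $\sigma$, by Lemma 2. If some run is longer, the term lies in $[0,1/(k+1)!]$ for both values of $\sigma$.

A cluster has at most $4^\ell$ outcomes, and there are at most $n$ clusters. The total variation distance is therefore at most $1/4+n8^\ell/(k+1)!$. This is at most $1/2$ for some $k\asymp\log n/\log\log n$. ∎

By Lemma 6, every test for $\sigma$ errs with probability at least $1/4$ under one of the two laws. This remains true when the target is any strictly increasing function of $U$.

We also have $\mathbb E[SV]=0$. Indeed, $\mathbb E[SV]$ is odd in $\sigma$, and it equals $\mathbb E[S_1\mathbf 1\{Z_2<Z_1\}]$, which does not depend on $\sigma$ by Lemma 2.

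**Theorem 1, the term $1/(D\lambda_D)$.** Set
$$X=S,\qquad Y=\frac1K\Big(J+V+\frac{\rho(Z)\sin kZ}{10k}\Big).\tag{10}$$
Away from the zeros of $\rho$, we have $\rho'(z)/\rho(z)=\cot(z/2)-2/z$. Also $|\sin kz|\le\min(2k|\sin(z/2)|,\,k|z|)$. Together these give $|(\rho(z)\sin kz)'|\le5k\rho(z)$. So $Y$ is an increasing function of $U$ with derivative in $[1/2,3/2]$. Its density on $[0,1]$ lies in $[2/3,2]$ and does not depend on $\sigma$.

Plancherel's identity gives $\int\rho^2=1/(3\pi)$. The Fourier transform of $\rho^2$ is supported in $[-2,2]$, so $\int\rho(z)^2\cos(2kz)\,dz=0$. Consequently
$$\mathbb E[SY]=\frac\sigma{10kK}\int\rho(z)^2\sin^2(kz)\,dz=\frac\sigma{60\pi kK}.\tag{11}$$
Take $\mathcal H=\{(1+x)/2,\,(1-x)/2\}$. The wrong member has excess risk $2|\mathbb E[SY]|$. Hence
$$\mathfrak M\ge\frac1{120\pi kK}\gtrsim\frac1{D\lambda_D(n)}.$$
Since $\mathbb E[Y\mid S=s]=\mathbb EY+s\,\mathbb E[SY]$, an error of the same order is unavoidable in estimating either group mean.

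**Theorem 1, the term $\sqrt{d/n}$.** Let $X=(A,S)$ be uniform on $[d]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, let $Y$ have conditional density $1+\gamma\sigma_AS\operatorname{sgn}(y-1/2)$ on $[0,1]$, where $\gamma=\frac14\sqrt{d/n}$. The marginals do not depend on $\sigma$.

Let $\mathcal H$ consist of the $2^d$ functions $(a,s)\mapsto(1+\sigma_as)/2$. Each wrong coordinate costs $\gamma/(2d)$ in excess risk. Even for labeled samples, changing one coordinate gives Kullback–Leibler divergence at most $4n\gamma^2/d=1/4$. Assouad's lemma [18] yields $\mathfrak M\gtrsim\gamma$.

**Theorem 3.** In both examples below, the target is
$$Y=\tfrac12\big(U+\mathbf 1\{U>1/2\}\big),$$
and $\mathcal H$ is the segment joining the two regression functions $h_+$ and $h_-$. This class is convex and has pseudo-dimension $1$. Under the law indexed by $\sigma$, any function $\hat h$ has $\mathcal E(\hat h)=\|\hat h-h_\sigma\|^2$, in the norm of $L^2(P_X)$. If the two data laws are within total variation $1/2$, testing by the nearer function gives
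$$\mathfrak M_{\rm cvx}\ge\|h_+-h_-\|^2/16.$$

First take $X=(J,S)$ in the construction of Lemma 6, and let $j_0=(K-1)/2$. Using $\mathbb E[SV]=0$, we find
$$h_\sigma(j,s)=\mathbb E[Y\mid J=j]+\frac{\sigma s\beta}2\mathbf 1\{j=j_0\},\qquad\beta=\int_0^\infty\rho(z)\sin(kz)\,dz.$$
Substitute $\rho(z)=\pi^{-1}\int_0^1(1-\xi)\cos(\xi z)\,d\xi$, insert a factor $e^{-az}$, and let $a\downarrow0$. This gives
$$\beta=\frac1\pi\int_0^1\frac{(1-\xi)k}{k^2-\xi^2}\,d\xi\ge\frac1{2\pi k}.$$
Therefore $\|h_+-h_-\|^2=\beta^2/K\gtrsim1/(D\lambda_D(n)^2)$.

Second, let $U$ be uniform and $\delta=1/(4\sqrt n)$. Let $X$ indicate $U\in(1/2,1/2+\delta]$ under one law, and $U\in(1/2-\delta,1/2]$ under the other. The marginals agree. Count the individuals below, inside and above the relevant interval. Given these three counts, the features and the complete ranking have the same law in both cases.

The two multinomial laws of the counts have divergence $n\delta\log\frac1{1-2\delta}\le4n\delta^2=1/4$. By Pinsker's inequality, the data laws are within total variation $1/2$. Since $\Pr(X=1)=\delta$ and $|h_+(1)-h_-(1)|\ge1/2$, we get $\|h_+-h_-\|^2\ge\delta/4\gtrsim n^{-1/2}$.

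Together with B.6, these bounds prove Theorems 1 and 3. ∎

### B.9 Proof of Theorem 2

**(a)** Choose $L$ as for $D=2$, and root a spanning tree of the graph. Repeatedly cut off a minimal descendant subtree with more than $L$ vertices. Each piece has at most $n^{1/3}L+1$ vertices, so we obtain at least $\sqrt n$ pieces. Prune each to $L+1$ vertices, and number them so that parents precede children.

Given the unordered sample, the individuals occupy the vertices in uniformly random order. Each piece has its own constants $\kappa_\ell\ge1/L!\ge n^{-\varepsilon}$. The proof of Lemma 3 therefore applies with $B=[n]$ and these pieces as the complete copies.

Since $Q(u)=\int_0^1\mathbf 1\{u>F(y)\}\,dy$, the polynomial $p=\int_0^1p_{L,F(y)}\,dy$ maps $[0,1]$ into $[0,1]$ and, by (F3), satisfies
$$\frac1n\sum_j|p(j/n)-Q(j/n)|\le C/L.$$
Thus $g\mapsto n\hat M_{[n]}(g,\mathbf 1,p)$ satisfies the first bound in (9) with $b=1$. The argument for Theorem 1 in B.6 gives $\mathbb E\,\mathcal E(\hat h)\lesssim1/L+\sqrt{d/n}\lesssim\log\log n/\log n$.

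**(b)** Use (10) with $K=1$. By Lemma 2, the data from each component have the same law for both values of $\sigma$, and different components are independent. By (11), the regression functions differ by $1/(30\pi k)$ at both feature values. ∎
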